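\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\normt}[1]{\left\Vert #1\right\Vert_{(t)}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathbb{M}}
\newcommand\U{\mathbb{U}}
\newcommand\D{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{A short proof of the concentration estimate for random subspaces of a tensor product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a uniformly distributed subspace of $\C^k\otimes\C^n$ of dimension at most $tkn$, and consider the marginals on $\C^k$ of the states that it supports. Collins and Parraud proved that, for $n$ above an explicit threshold, these marginals all lie within $\eps$ of a deterministic convex set, outside an event of exponentially small probability. Their proof rests on free stochastic calculus.

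We give a short proof, with a lower threshold and a better exponent. The main step is an induction on the codimension, which uses a rank one formula for the resolvent and the inequalities of Cauchy--Schwarz and Jensen. The only non-elementary result quoted in the proof is concentration of measure on the unitary group. As an application, in this model and with output dimension $184$, input dimension $184\times10^{17}$ suffices to violate additivity of the Minimum Output Entropy.
\end{abstract}

\section{Introduction}

Hastings \cite{has}, following work of Hayden and Winter \cite{HW}, showed that the Minimum Output Entropy (MOE) is not additive: some quantum channels satisfy
\begin{equation}\label{viol}
H_{\min}(\Phi\otimes\bar\Phi)<H_{\min}(\Phi)+H_{\min}(\bar\Phi).
\end{equation}
A natural source of examples is the channel attached to a random subspace of $\C^k\otimes\C^n$ of relative dimension $t$. Belinschi, Collins and Nechita \cite{BCN1,BCN2} found the limit $K_{k,t}$ of its set of outputs as $n\to\infty$, and deduced \eqref{viol} for suitable $k,t$ and unspecified large $n$. Collins and Parraud \cite[Theorem 2.2]{CP} made this effective, by bounding the probability that some output is far from $K_{k,t}$.

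The hard part of their theorem is to bound the largest eigenvalue of a random compression of $A\otimes I_n$ by its free limit, with an explicit error. In \cite{CP} this is done with the method of \cite{Par}: one interpolates between Haar and free unitaries by unitary Brownian motions, estimates iterated non-commutative derivatives, and applies the result through the Fourier transform to a specially built $\mathcal C^6$ cutoff. The strong convergence theorem of \cite{CM} is used as well. Since then, the polynomial method \cite{CGV} has given another route to tail bounds for Haar unitaries, through a general theory valid for all polynomials. A comparison argument gives the free edge for GUE sums with positive coefficients \cite{CY}, but that is a different model.

In this paper the hard part is replaced by an elementary induction, Proposition \ref{key}. We reach the random subspace by cutting one random hyperplane at a time, and exhibit an upper bound for the final eigenvalue which does not increase on average at each cut. From free probability we need only the definition of freeness. We obtain the following result, which implies the theorem of \cite{CP} for all values of its parameters.

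\begin{theorem}[See Theorem \ref{main} and Corollary \ref{corCP}]
Let $t\in(0,1]$, $\eps>0$ and $kn\geq2^{14}\eps^{-4}$. Consider the channel attached to a uniform subspace of $\C^k\otimes\C^n$ of dimension at most $tkn$. With probability at least $1-2(1+8/\eps)^{k^2}e^{-kn\eps^2/256}$, all its outputs are within Hilbert--Schmidt distance $\eps$ of $K_{k,t}$.
\end{theorem}

Several ideas are borrowed. The induction is a form of the barrier method of Batson, Spielman and Srivastava \cite{BSS}. That method was run in expectation for sums of random rank one matrices by Srivastava and Vershynin \cite{SV}, and pushed to the sharp edge by Chafa\"i and Tikhomirov \cite{CT}. The closest use that we know is by Ravichandran \cite{Rav}, who removes one coordinate at a time to prove the existence of a good principal submatrix. The duality between resolvents and square roots of states, behind Lemma \ref{dual}, appears in \cite{ALO}. The shape of Proposition \ref{key} was suggested by Gordon's escape theorem for real subspaces \cite{Gor}, which we do not use. Proposition \ref{cap} is one inclusion in a known description of $K_{k,t}$, stated in \cite[eq.~(28)]{LW} and attributed there to \cite{BCN2}; we prove it directly. The final step, by concentration and a net, is standard and is also that of \cite{CP}.

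Section 2 defines the model and states the theorem, section 3 proves it, and section 4 returns to \eqref{viol}.

\section{Notations and main theorem}

We write $\D_k\subset\M_k(\C)$ for the set of density matrices, $\tr$ for the unnormalized trace, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. If $B$ is a self-adjoint operator and $W$ a subspace, $B_W$ is the compression of $B$ to $W$, seen as an operator on $W$.

Let $t\in(0,1]$ and let $k,n,d$ be positive integers with $d\leq tkn$. Let $U$ be a Haar unitary matrix of size $kn$ and $V$ the matrix of its first $d$ columns. The range $W$ of $V$ is a uniform $d$-dimensional subspace of $\C^k\otimes\C^n$. The random channel and its set of outputs are
$$\Phi_n:X\in\M_d(\C)\mapsto(\mathrm{id}_k\otimes\tr_n)(VXV^*),\qquad K_{n,k,t}=\Phi_n(\D_d).$$

To define the limit, let $\tau$ be the trace on the reduced free product of $(\M_k(\C),k^{-1}\tr)$ and $L^\infty[0,1]$. Call an element centered if its trace is zero. Freeness means that a product of centered elements, taken alternately from the two algebras, is centered. With $p_u=\mathbf 1_{[0,u]}$, we set
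$$\normt{A}=\norm{p_tAp_t},\qquad K_{k,t}=\{X\in\D_k\ |\ \forall A\in\D_k,\ \tr(XA)\leq\normt{A}\}.$$
This set is compact and convex. It contains $I_k/k$, since $t\,\tau(A)=\tau(p_tAp_t)\leq t\normt{A}$. We only need to know that it contains the squares of the elements of a spherical cap.

\begin{prop}\label{cap}
Let $k\geq2$. If $X\in\M_k(\C)$ is self-adjoint, $\norm{X}_2=1$ and $\tr X\geq\sqrt{k(1-t)}$, then $X^2\in K_{k,t}$.
\end{prop}

\begin{proof}
We use test vectors modelled on the usual approximate eigenvectors of a regular tree. By density we may assume that $\tr X=\sqrt{k(1-u)}$ with $0<u<t$. The elements $y=X/\tau(X)-1$ and $q=p_u/u-1$ are centered, with $\tau(y^2)=u/(1-u)$ and $\tau(q^2)=(1-u)/u$. The self-adjoint words $w_j=q(yq)^j$, $j\geq0$, satisfy
\begin{equation}\label{orth}
\tau(w_iMw_j)=\delta_{ij}\,\tau(q^2)\,\tau(M)\qquad\text{for all }M\in\M_k(\C).
\end{equation}
Indeed, by freeness $M$ can be replaced by its trace. Its two neighbours then merge into $q^2$, which can be replaced by its trace in turn, then $y^2$, and so on. If $i\neq j$, a non-empty alternating product of centered elements is left. If $i=j$, we get $\tau(M)\tau(q^2)^{j+1}\tau(y^2)^j=\tau(M)\tau(q^2)$.

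For $J\geq1$, let
$$\xi=(1+q)\sum_{j=0}^{J-1}(yq)^j=(1+y)\sum_{j=0}^{J-1}w_j+1-yw_{J-1}.$$
By \eqref{orth}, the last two terms each have norm one in $L^2(\tau)$, and for fixed $M$, as $J\to\infty$,
$$\tau(\xi^*M\xi)=J\,\tau(q^2)\,\tau\big((1+y)M(1+y)\big)+O(\sqrt J)=\frac Ju\tr(MX^2)+O(\sqrt J).$$
Since $1+q=p_u/u$, we have $p_t\xi=\xi$. Hence $\tau(\xi^*A\xi)\leq\normt{A}\tau(\xi^*\xi)$ for $A\in\D_k$. Letting $J\to\infty$ gives $\tr(AX^2)\leq\normt{A}$.
\end{proof}

Let $K_{k,t}+\eps$ be the set of elements of $\D_k$ at $\norm{\cdot}_2$-distance at most $\eps$ from $K_{k,t}$.

\begin{theorem}\label{main}
Let $t\in(0,1]$, $1\leq d\leq tkn$ and $\eps>0$. If $kn\geq\min\{2^{14}\eps^{-4},\,64\,t^{-1}\eps^{-2}\}$, then
$$\P\left(K_{n,k,t}\not\subset K_{k,t}+\eps\right)\leq2\left(1+\frac8\eps\right)^{k^2}e^{-kn\eps^2/256}.$$
\end{theorem}

The main theorem of \cite{CP} follows, without its hypothesis $d\sim tkn$.

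\begin{cor}\label{corCP}
Let $t\in[0,1]$, $d\leq tkn$ and $\eps>0$. If $n\geq3^4\times2^{31}\times\ln^2(kn)\times k^3\eps^{-4}$, then
$$\P\left(K_{n,k,t}\not\subset K_{k,t}+\eps\right)\leq e^{k^2\ln(3k^2\eps^{-1})-\frac nk\times\frac{\eps^2}{576}}.$$
\end{cor}

\begin{proof}
The event is empty if $d=0$ (which covers $t=0$) or $k=1$. It is also empty if $\eps\geq1$, since all of $\D_k$ is within distance $1$ of $I_k/k$. In the remaining cases $\ln^2(kn)>1/4$, so $kn\geq2^{14}\eps^{-4}$ and Theorem \ref{main} applies. Finally $k/256\geq1/(576k)$ and
$$2(1+8/\eps)^{k^2}\leq2(9/\eps)^{k^2}\leq(12/\eps)^{k^2}\leq(3k^2/\eps)^{k^2}.$$
\end{proof}

\section{Proof of main theorem}

Let $B$ be a self-adjoint operator on a complex Hilbert space of dimension $N$, with eigenvalues $b_1,\dots,b_N$. For $s\leq\sqrt N$ we set
$$\Psi_s(B)=\max\Big\{\sum_ib_ix_i^2\ \Big|\ x\in\R^N,\ \sum_ix_i^2=1,\ \sum_ix_i\geq s\Big\}\leq\lmax(B).$$
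The following inequality is the heart of the proof. The tensor structure plays no role in it.

\begin{prop}\label{key}
If $0\leq m<N$ and $W$ is a uniform subspace of codimension $m$, then
$$\E\,\lmax(B_W)\leq\Psi_{\sqrt m-1}(B).$$
\end{prop}

We first express $\Psi_s$ through the resolvent $R_z=(z-B)^{-1}$.

\begin{lemma}\label{dual}
Let $0\leq s<\sqrt N$. For every $z>\lmax(B)$,
\begin{equation}\label{weak}
\Psi_s(B)\leq z-\frac{s^2}{\tr R_z}.
\end{equation}
If $\Psi_s(B)<\lmax(B)$, there is such a $z$ for which equality holds and $\tr R_z=s\norm{R_z}_2$.
\end{lemma}

\begin{proof}
For $x$ as in the definition of $\Psi_s(B)$, the Cauchy--Schwarz inequality gives
$$s^2\leq\Big(\sum_ix_i\Big)^2\leq\sum_i(z-b_i)x_i^2\ \sum_i\frac1{z-b_i}=\Big(z-\sum_ib_ix_i^2\Big)\tr R_z,$$
which proves \eqref{weak}. Now consider the unit vector $x_i(z)=(z-b_i)^{-1}/\norm{R_z}_2$. As $z\to\infty$, the sum of its coordinates tends to $\sqrt N>s$. As $z\downarrow\lmax(B)$, the quantity $\sum_ib_ix_i(z)^2$ tends to $\lmax(B)>\Psi_s(B)$, so the sum of the coordinates is eventually less than $s$. Hence this sum equals $s$ for some $z$. For that $z$ and $x=x(z)$, both inequalities above are equalities.
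\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
We argue by induction on $m$, for all $N$ and $B$ at once. Let $s=\sqrt m-1$. If $\Psi_s(B)=\lmax(B)$ there is nothing to prove, since compression does not increase $\lmax$. This covers $m\leq4$, where $s\leq1$ and $x$ can be any vector of the standard basis. Otherwise, take the $z$ given by Lemma \ref{dual} and write $R=R_z$ and $T=\tr R$, so that
$$\Psi_s(B)=z-s^2/T,\qquad\norm{R}_2=T/s.$$

Let $g$ be a standard complex Gaussian vector. By unitary invariance, we can sample $W$ as a uniform subspace of codimension $m-1$ in $g^\perp$. Let $B'=B_{g^\perp}$ and $Q_j=g^*R^jg$. The self-adjoint operator $R'=R-Rgg^*R/Q_1$ satisfies $R'g=0$, and $R'(z-B)v=v$ for $v\perp g$. It is therefore $(z-B')^{-1}$ extended by zero, and
$$T':=\tr(z-B')^{-1}=T-Q_2/Q_1.$$
In an eigenbasis of $R$, the $|g_i|^2$ are independent with mean and variance one. Thus $\E Q_2=\norm{R}_2^2$ and
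$$\E[Q_1Q_2]=T\tr R^2+\tr R^3\leq(T+\norm{R}_2)\norm{R}_2^2.$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{drop}
T-\E T'=\E\frac{Q_2}{Q_1}\geq\frac{(\E Q_2)^2}{\E[Q_1Q_2]}\geq\frac{\norm{R}_2^2}{T+\norm{R}_2}=\frac T{s(s+1)}.
\end{equation}
The next value of the parameter is $r=\sqrt{m-1}-1$, and
$$s^2-r^2=1-2\big(\sqrt m-\sqrt{m-1}\big)\leq1-\frac1{\sqrt m}=\frac s{s+1}.$$
So \eqref{drop} gives $\E T'\leq Tr^2/s^2$. We now apply the induction hypothesis conditionally on $g$, then \eqref{weak} to $B'$ with the same $z$, then Jensen's inequality:
\[
\E\,\lmax(B_W)\leq\E\,\Psi_r(B')\leq z-\E\frac{r^2}{T'}\leq z-\frac{r^2}{\E T'}\leq z-\frac{s^2}T=\Psi_s(B).\qedhere
\]
\end{proof}

We return to the channel, with $N=kn$. Theorem \ref{main} is trivial for $k=1$, so we assume $k\geq2$. For self-adjoint $A\in\M_k(\C)$, the support functions of our two sets are
$$h(A)=\max_{X\in K_{k,t}}\tr(AX),\qquad h_n(A)=\max_{X\in K_{n,k,t}}\tr(AX)=\lmax\big(V^*(A\otimes I_n)V\big).$$
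The last equality holds because $\tr(A\Phi_n(X))=\tr(V^*(A\otimes I_n)VX)$. Propositions \ref{cap} and \ref{key} involve caps of almost the same angular radius, and comparing them bounds the mean of $h_n$.

\begin{lemma}\label{mean}
If $A$ is self-adjoint and $\norm{A}\leq1$, then
$$\E\,h_n(A)\leq h(A)+2\min\big\{\sqrt2\,N^{-1/4},\,(tN)^{-1/2}\big\}.$$
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_k$ be the eigenvalues of $A$. Proposition \ref{key}, with $B=A\otimes I_n$ and $m=N-d\geq(1-t)N$, gives a unit vector $(x_{ij})\in\R^{k\times n}$ such that
$$\E\,h_n(A)\leq\sum_{i,j}a_ix_{ij}^2,\qquad\sum_{i,j}x_{ij}\geq\sqrt{(1-t)N}-1.$$
Let $Y$ be diagonal in an eigenbasis of $A$, with entries $(\sum_jx_{ij}^2)^{1/2}$. Then $\norm{Y}_2=1$, $\E\,h_n(A)\leq\tr(AY^2)$ and $\sqrt n\tr Y\geq\sum_{i,j}x_{ij}$. Let $\alpha=\arcsin\sqrt t$, and let $\beta\in[0,\pi/2]$ be the angle between $Y$ and $I_k$. We have
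$$\cos\beta=k^{-1/2}\tr Y\geq\cos\alpha-N^{-1/2}.$$

If $\beta\leq\alpha$, then $Y^2\in K_{k,t}$ by Proposition \ref{cap} and we are done. Otherwise, rotate $Y$ towards $I_k$ until the angle is $\alpha$, and call the result $X$. Then $X^2\in K_{k,t}$, and $c=\norm{Y-X}_2=2\sin\frac{\beta-\alpha}2$ satisfies
$$N^{-1/2}\geq\cos\alpha-\cos\beta=c\,\sin\frac{\alpha+\beta}2\geq c\,\max\Big\{\frac c2,\sqrt t\Big\}.$$
So $c$ is at most the minimum in the statement. Since $Y^2-X^2=Y(Y-X)+(Y-X)X$, we conclude that $\tr(AY^2)\leq\tr(AX^2)+2c\leq h(A)+2c$.
\end{proof}

It remains to control the fluctuations. We quote the Gromov--Milman inequality on the special unitary group \cite[Theorem 4.4.27 and Corollary 4.4.28]{AGZ}. It takes the form below because a Haar unitary matrix is a Haar element of $S\U_N$ times an independent uniform phase.

\begin{prop}\label{conc}
Let $f:\U_N\to\R$ be $L$-Lipschitz for $\norm{\cdot}_2$ and invariant under multiplication by scalars of modulus one. If $U$ is Haar distributed and $\delta>0$, then
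$$\P\big(|f(U)-\E f(U)|\geq\delta\big)\leq2e^{-N\delta^2/(4L^2)}.$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal N$ be a maximal $\eps/4$-separated subset of the $\norm{\cdot}_2$-unit sphere of the self-adjoint $k\times k$ matrices. It is an $\eps/4$-net, and comparing volumes gives $|\mathcal N|\leq(1+8/\eps)^{k^2}$.

Suppose that some $Y\in K_{n,k,t}$ is at distance more than $\eps$ from $K_{k,t}$. Let $X$ be the nearest point of $K_{k,t}$ and $A_0=(Y-X)/\norm{Y-X}_2$. By convexity $h(A_0)=\tr(A_0X)$, so $h_n(A_0)\geq\tr(A_0Y)>h(A_0)+\eps$. Both $h$ and $h_n$ are $1$-Lipschitz for $\norm{\cdot}_2$. Hence some $A\in\mathcal N$ satisfies
$$h_n(A)>h(A)+\eps/2\geq\E\,h_n(A)+\eps/4,$$
where the second inequality follows from Lemma \ref{mean} and the assumption on $kn$.

For fixed $A\in\mathcal N$, the function $U\mapsto\lmax(V^*(A\otimes I_n)V)$ is $2$-Lipschitz and unchanged by a phase. By Proposition \ref{conc}, it exceeds its mean by $\eps/4$ with probability at most $2e^{-N\eps^2/256}$. A union bound over $\mathcal N$ ends the proof.
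\end{proof}

\section{Application to Quantum Information Theory}

We now insert Theorem \ref{main} into the argument of \cite[Section 4]{CP}. The results quoted here were not used above.

\subsection{Preliminaries on entropy}

For a density matrix $X$ let $H(X)=-\tr(X\ln X)$, and let $H_{\min}(\Phi)$ be the least entropy of an output of $\Phi$. The conjugate channel $\bar\Phi_n$ is obtained by replacing $V$ with $\bar V$, and has the same MOE as $\Phi_n$. We set
$$F_l(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(l-1),$$
and recall three facts.
\begin{itemize}
\item[(a)] If $t+1/k<1$, the minimum of $H$ on $K_{k,t}$ is $F_k(1-a)$, where $a=\big(\sqrt{t(k-1)}+\sqrt{1-t}\big)^2/k$ \cite{BCN2}.
\item[(b)] If $d=tkn$, the image of the maximally entangled state under $\Phi_n\otimes\bar\Phi_n$ has an eigenvalue at least $t$ \cite{HW}. For $t\geq k^{-2}$ this gives $H_{\min}(\Phi_n\otimes\bar\Phi_n)\leq F_{k^2}(1-t)$.
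\item[(c)] If $X,Y\in\D_k$ and $\frac12\tr|X-Y|\leq\delta\leq1-1/k$, then $|H(X)-H(Y)|\leq F_k(\delta)$ \cite{Aud}.
\end{itemize}

\subsection{Violation of additivity}

\begin{theorem}
Let $k=184$, $n=10^{18}$ and $d=184\times10^{17}$. Then $\Phi_n$ satisfies \eqref{viol} with probability at least $1-\exp(-10^5)$.
\end{theorem}

\begin{proof}
Take $t=1/10$ and $\eps=10^{-6}$, so that $kn\geq64\,t^{-1}\eps^{-2}$. We have $k^2\ln(1+8/\eps)<5.4\times10^5$ and $kn\eps^2/256>7.1\times10^5$. By Theorem \ref{main}, the inclusion $K_{n,k,t}\subset K_{k,t}+\eps$ holds with the stated probability.

On this event we apply (a), with $a=0.148460\ldots$, and (c), with $\delta=7\times10^{-6}>\sqrt k\,\eps/2$. They give
$$H_{\min}(\Phi_n)\geq F_k(1-a)-F_k(\delta)>4.85611-0.00013=4.85598.$$
By (b), $H_{\min}(\Phi_n\otimes\bar\Phi_n)\leq F_{k^2}(9/10)<9.71195<2\times4.85598$.
\end{proof}

For the same $k$ and $t$, the input dimension in \cite{CP} is $184\times10^{52}$. This comparison concerns only the random subspace model, as far smaller counterexamples have recently been announced by other means \cite{five}.

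\begin{thebibliography}{99}

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{Proceedings of STOC}, 2015.

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{Aud} K.~M.~R. Audenaert. A sharp continuity estimate for the von Neumann entropy. \emph{J. Phys. A} 40, 2007.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{BCN1} S.~T. Belinschi, B.~Collins and I.~Nechita. Eigenvectors and eigenvalues in a random subspace of a tensor product. \emph{Invent. Math.} 190, 2012.

\bibitem{BCN2} S.~T. Belinschi, B.~Collins and I.~Nechita. Almost one bit violation for the additivity of the minimum output entropy. \emph{Comm. Math. Phys.} 341, 2016.

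\bibitem{CT} D.~Chafa\"i and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 2018.

\bibitem{CGV} C.-F. Chen, J.~Garza-Vargas and R.~van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem{CM} B.~Collins and C.~Male. The strong asymptotic freeness of Haar and deterministic matrices. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47, 2014.

\bibitem{CP} B.~Collins and F.~Parraud. Concentration estimates for random subspaces of a tensor product, and application to Quantum Information Theory. arXiv:2012.00159.

\bibitem{CY} B.~Collins and Y.~Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

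\bibitem{has} M.~B. Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics} 5, 2009.

\bibitem{HW} P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Comm. Math. Phys.} 284, 2008.

\bibitem{LW} B.~Lovitz and P.~Wu. Superadditivity of classical communication over quantum channels via random and deterministic permutations. arXiv:2608.25961.

\bibitem{Par} F.~Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid Haar unitary matrices. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem{Rav} M.~Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss--Lucas theorem. arXiv:1609.04187.

\bibitem{SV} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41, 2013.

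\bibitem{five} Holevo nonadditivity: a five-qubit needle in a haystack. Preprint, arXiv:2612.21033.

\end{thebibliography}

\end{document}
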